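# The Lifetime Cost of Unfair Ratings: Exact Minimax Bias for Online Reputation Reporting with Normal Ratings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reputation system publishes a seller's score period after period, while her quality changes and the same colluding buyers keep rating her. If a fraction $\delta<1/2$ of buyers is unfair and fair ratings are normal with standard deviation $\sigma$, the median can be displaced by $B=\sigma\Phi^{-1}[1/(2(1-\delta))]$ in every period. This paper proves that this cost need be paid only once. Suppose that $\sigma$ and $\delta$ are known, that buyers are authenticated, and that each fair buyer rates in every period with independent errors. Then, in the large-population limit, there is a rule using only past and present ratings whose squared biases, summed over any number of periods, never exceed $B^2$. No rule can guarantee less, even with hindsight. The result is extended to known correlations, to large finite communities at a fixed horizon, and to ratings flooding when schedules are registered in advance. The rules are not claimed to be computationally efficient.

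## INTRODUCTION

Buyers in an online marketplace act on the score that is displayed when they arrive. A correction issued months later does not help them. A market maker must therefore commit to each score before seeing later ratings, and the harm done by dishonest raters accumulates over all the scores published.

Dellarocas (2004, Proposition 1) showed that, in a large sample, the worst bias that a fraction $\delta$ of unfair raters can induce in the median is

$$B=\sigma\cdot\Phi^{-1}\left[\frac{1}{2(1-\delta)}\right], \tag{1}$$

where $\Phi$ is the standard normal CDF. For a single score this cannot be improved (Huber, 1964; He & Simpson, 1993). If quality changes freely and the median is recomputed in each of $T$ periods, however, the vector of biases can have length $B\sqrt T$.

A buyer's ratings over $T$ periods form a point in $T$ dimensions, so multivariate robust statistics can help. The projection estimate of Adrover and Yohai (2002) has maximum bias about $2B$ in any dimension. Diakonikolas et al. (2018) come within a factor of about $\sqrt2$ of $B$ for small $\delta$. Both methods need all $T$ periods before they report anything.

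The closest work is that of Kane, Diakonikolas, Xiao, and Liu (2024), who introduced the problem of committing to each coordinate as it arrives. For normal data and sufficiently small $\delta$, they obtain total error $O(\sigma\delta)$, with an unspecified constant and a number of raters exponential in $T$. They also give a polynomial-time algorithm with a larger error. Their adversary may replace fair raters, whereas here, as in Dellarocas's model, unfair raters are only added. Figure 1 compares these results.

*Figure 1. Guarantees on the Length of the Bias Vector over T Periods*

| Method | Reports in each period | Range of $\delta$ | Guarantee |
|---|---|---|---|
| Median in each period | Yes | $\delta<1/2$ | $B\sqrt T$ |
| Adrover and Yohai | No | $\delta<1/2$ | About $2B$ |
| Diakonikolas et al. | No | Small | About $\sqrt2B$ |
| Kane et al., polynomial time | Yes | Small | $O(B\sqrt{\log(1/\delta)}\log T)$ |
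| Kane et al., inefficient | Yes | Small | $O(B)$ |
| Proposition 1 below | Yes | $\delta<1/2$ | $B$, which is optimal |

This paper determines the exact value of the online problem for normal ratings with known variance, in the large-population limit. The value is $B$ for every $\delta<1/2$ and every horizon, so having to publish immediately costs nothing in the worst case. I know of no earlier determination of this constant, even to first order in $\delta$. The next section sets out the model, the following one presents the mechanisms, and the last discusses their implications. Proofs are in the Appendix.

## UNFAIR RATINGS OVER A SELLER'S LIFETIME

### The Setting

A seller has quality $\mu_t$ in period $t$. The path $\mu=(\mu_1,\dots,\mu_T)$ is arbitrary. Buyers are authenticated, and only a buyer's last rating in each period is kept (Zacharia, Moukas, & Maes, 1999). Every buyer rates in every period, so she has a *record* $x\in\mathbb R^T$. A rating withheld by an unfair buyer can be entered as zero.

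Fair records have distribution $N(\mu,\sigma^2I)$. As in Dellarocas's analysis, the endpoints of the rating scale are ignored. A fixed group, forming at most a fraction $\delta$ of the population, rates in any way it likes. In the large-population limit, the distribution $P$ of records therefore satisfies

$$P\ \ge\ (1-\delta)\,N(\mu,\sigma^2I), \tag{2}$$

where the inequality holds on every measurable set. I call any pair $(P,\mu)$ satisfying (2) a *scenario*.

At time $t$ the market maker sees $P_t$, the joint distribution of the first $t$ entries of a record. An *online rule* publishes a score $\hat\mu_t$ that depends only on $P_t$. Its *lifetime bias* is

$$|\hat\mu-\mu|=\Big[\sum_{t=1}^T(\hat\mu_t-\mu_t)^2\Big]^{1/2}.$$

A bound that holds in every scenario also covers sellers and colluders who react to earlier scores.

### Effects of Remembering Who Said What

The median forgets which buyer gave which rating, so the same attack works repeatedly. A rule with memory need not allow this. Suppose that the colluders make qualities $\mu_1$ and $\mu_1+2B$ indistinguishable in the first period. To do so, they must all rate above $\mu_1+B$. Every buyer below that level is then fair, and those buyers reveal the later qualities exactly, once it is known which group they are.

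The difficulty lies in less extreme attacks. Colluders can create a little ambiguity, see how the score responds, abandon some explanations of the data, and open new ones. The next section shows that no such sequence is more damaging than a single all-out attack.

## MECHANISMS FOR BOUNDING LIFETIME BIAS

### Paying for Unfair Ratings Only Once

**Proposition 1:** *Let $0\le\delta<1/2$ and $\sigma>0$, and let $B$ be given by (1).*

*(a) There is an online rule, depending on $\delta$ and $\sigma$ but not on the horizon, such that for every $T$ and every scenario*

$$\sum_{t=1}^T(\hat\mu_t-\mu_t)^2\ \le\ B^2. \tag{3}$$

*(b) For every $v\in\mathbb R^T$ of length $B$ there is a $P$ such that $(P,v)$ and $(P,-v)$ are both scenarios. Hence no rule guarantees a lifetime bias below $B$, even if it sees all $T$ periods before publishing.*

**Proof:** See Appendix.

Part (b) is Huber's classical two-point argument. The contribution is part (a). For a given horizon, the guarantee is achieved by the following rule, which I call *safe-interval filtering*.

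**Definition:** A list of $T$ scores is *safe* for $P$ if it is within distance $B$ of every $\mu$ for which $(P,\mu)$ is a scenario. For $t<T$, a list of $t$ scores is safe for $P_t$ if it can be extended to a safe list for every $P_{t+1}$ that can follow $P_t$ in a scenario. In each period, publish the midpoint of the interval of scores that keep the list safe.

The Appendix shows that these intervals are never empty. One consequence of (3) is that the bias can exceed a level $\tau$ in at most $B^2/\tau^2$ periods. Figure 2 illustrates this.

*Figure 2. Worst Cases over 100 Periods with $\sigma=1$*

| Unfair buyers | Lifetime bias: median | Lifetime bias: Proposition 1 | Periods with bias above 0.5: median | Periods with bias above 0.5: Proposition 1 |
|---|---|---|---|---|
| 10% | 1.40 | 0.14 | 0 | 0 |
| 20% | 3.19 | 0.32 | 0 | 0 |
| 30% | 5.66 | 0.57 | 100 | at most 1 |
| 40% | 9.67 | 0.97 | 100 | at most 3 |
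| 45% | 13.35 | 1.34 | 100 | at most 7 |

The proof turns an attack into a tree of possible quality paths and bounds from below the population needed to sustain that tree. The quantity bounded is a sequential version of Shtarkov's (1987) integral of a maximum of densities (compare Liu, Attias, & Roy, 2024). When all periods are seen at once, the bound can be obtained from the Voronoi-cell argument that Linhart (1977) used for mean width (see also Böröczky & Hug, 2020). I do not claim that case as new. That argument needs every coordinate at once.

The new step is Lemma 2, a convexity property that can be carried backward through the tree one period at a time. Comparison with a one-dimensional extremal case under Gaussian smoothing was suggested by Klartag (2018). Combining Legendre transforms with a maximum principle is a familiar device (Alvarez, Lasry, & Lions, 1997).

### Correlated Ratings and Several Attributes

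A buyer who is generous in one period is often generous in the next. Suppose that fair records follow $N(\mu,\Sigma)$ with $\Sigma$ known and positive definite. Write $\Sigma=LL^\top$ with $L$ lower triangular. Apply Proposition 1 with $\sigma=1$ to the records $L^{-1}x$, and multiply the scores by $L$. Neither step uses future ratings, so this is an online rule, and

$$(\hat\mu-\mu)^\top\Sigma^{-1}(\hat\mu-\mu)\ \le\ \Phi^{-1}\left[\frac1{2(1-\delta)}\right]^2. \tag{4}$$

By part (b), for every $v$ on the boundary of this ellipsoid, the paths $v$ and $-v$ can be made indistinguishable. The same rule therefore minimizes the worst-case bias in every norm simultaneously. This includes the largest single-period bias and any time-discounted sum of absolute biases. Ratings with several attributes are covered by reading the attributes of each period one after another.

### Finite Communities

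**Proposition 2:** *Fix $T$, $\delta<1/2$, $\sigma$, and $\varepsilon>0$. Consider $n$ buyers, of whom a fixed set of at least $(1-\delta)n$ have records $\mu+\sigma Z_i$, with $Z_i$ independent standard normal vectors. There is a rule whose score in period $t$ uses only the ratings of periods $1,\dots,t$ and which has the following property. On an event that depends only on the $Z_i$, and whose probability tends to one as $n\to\infty$, the lifetime bias is at most $B+\varepsilon$ for every $\mu$ and every choice of unfair ratings.*

**Proof:** See Appendix.

The colluders may thus know all fair ratings in advance, including future ones.

### Flooding When Schedules Are Registered

Dellarocas observed that colluders can dominate a time window by rating more often than fair buyers. The exact lifetime cost of this tactic can be found when rating schedules are declared beforehand, as they might be in a subscription service.

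Fix $T$, and let each buyer register a schedule $k=(k_1,\dots,k_T)$ before the first period. Here $k_t\ge0$ is the number of ratings she will give in period $t$, all of which are now kept. Fair schedules follow a known distribution $\pi$ with finite support, under which every $k_t$ has the same distribution as a random variable $K$. Given the schedule, fair ratings are independent, and those of period $t$ are $N(\mu_t,\sigma^2)$. Unfair buyers may register any schedules they like.

**Proposition 3:** *In this model, suppose that $\delta/(1-\delta)<\Pr[K>0]$. In the large-population limit, the smallest lifetime bias that an online rule can guarantee is the unique $B_K\ge0$ satisfying*

$$E\,\Phi\big(B_K\sqrt K/\sigma\big)=\frac1{2(1-\delta)}. \tag{5}$$

*Hindsight does not reduce this value.*

**Proof:** See Appendix.

For example, let a fair buyer rate once in a given period with probability $p$, and otherwise not at all. Then $B_K$ is (1) with $\delta$ replaced by $\delta/(\delta+p(1-\delta))$, the unfair share of a fully flooded window. Flooding for a lifetime achieves no more, in total, than flooding one window achieves against the median.

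## CONCLUSIONS AND MANAGERIAL IMPLICATIONS

For normal ratings with known variance in a large authenticated population, the worst bias of one median is also the exact worst-case cost of unfair ratings over a seller's whole life. Three guidelines follow.

- Rating histories should be kept by buyer. The improvement from $B\sqrt T$ to $B$ comes from their joint distribution.
- Delaying publication does not improve the worst-case guarantee.
- Authentication must last, since the guarantee assumes that colluders cannot exchange used identities for fresh ones.

The results have limits. Unlike the median, the rules need $\sigma$ and an upper bound on $\delta$. No efficient implementation is given. The proof of Proposition 2 estimates a density in $T$ dimensions, so the population it needs should be expected to grow exponentially with $T$. Attaining the exact constant in polynomial time, with unknown $\sigma$, or with unregistered sporadic participation is left open.

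## APPENDIX

Rescale so that $\sigma=1$. Write $\varphi_s$ for the density of $N(0,sI)$ and $\gamma_t$ for the standard normal distribution on $\mathbb R^t$. The letter $Z$ denotes a standard normal vector of the appropriate dimension.

### Proof of Proposition 1

The proof uses three lemmas. In the first two, $R>0$ is fixed.

**A one-dimensional benchmark.** For $\alpha\in\mathbb R$, $s\ge0$, and $|r|\le R$, define

$$g(\alpha,s)=\log E\,e^{R|\alpha+\sqrt sZ|},\qquad \beta(r,s)=\inf_{\alpha}\,[\,g(\alpha,s)-r\alpha\,].$$

**Lemma 1:** *(i) The function $\beta$ is upper semicontinuous and even in $r$. For $0\le s\le1$ it satisfies $0\le\beta\le g(0,1)$. Moreover,*

$$\beta(r,0)=0,\qquad \beta(R,s)=R^2s/2,\qquad e^{\beta(0,1)}=2e^{R^2/2}\Phi(R).$$

*(ii) For $s>0$ and $|r|<R$, $\beta$ is smooth, $\kappa(r,s)=-1/\beta_{rr}$ is positive, and*

$$\beta_s=\tfrac12(\kappa+r^2). \tag{6}$$

*In any dimension, the function $m\mapsto\beta(|m|,s)$ is twice continuously differentiable on $|m|<R$. All eigenvalues of its Hessian are at least $-1/\kappa(|m|,s)$.*

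*Proof.* An infimum of continuous functions is upper semicontinuous. The function $g$ is even and convex in $\alpha$, and $g\ge R|\alpha|$ by Jensen's inequality. This gives $\beta\ge0$. Taking $\alpha=0$ gives the upper bound and $\beta(r,0)=0$. Next, $g(\alpha,s)-R\alpha\ge R^2s/2$, with equality in the limit $\alpha\to\infty$. Finally, $\beta(0,1)=g(0,1)=\log Ee^{R|Z|}$, and $Ee^{R|Z|}=2e^{R^2/2}\Phi(R)$. This proves (i).

For $s>0$, the function $H=e^g$ solves $H_s=\frac12H_{\alpha\alpha}$. The distributional second derivative of $e^{R|y|}$ is $R^2e^{R|y|}$ plus a point mass $2R$ at zero. Hence $H_{\alpha\alpha}=R^2H+2R\varphi_s(\alpha)$, and

$$g_{\alpha\alpha}=R^2-g_\alpha^2+\frac{2R\,\varphi_s(\alpha)}{H}. \tag{7}$$

Since $|g_\alpha|\le R$, this is positive. Since $g-R|\alpha|$ is bounded in $\alpha$, the map $g_\alpha$ is an odd increasing diffeomorphism of $\mathbb R$ onto $(-R,R)$.

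On $\alpha\ge0$, both $g_\alpha^2$ and $H$ increase while $\varphi_s$ decreases. By (7), $g_{\alpha\alpha}$ decreases there. As $g_\alpha(0,s)=0$, it follows that

$$g_\alpha\ge\alpha\,g_{\alpha\alpha}\qquad(\alpha\ge0). \tag{8}$$

(This concavity of $g_\alpha$ is an inequality of GHS type; see Ellis, Monroe, & Newman, 1976.)

The infimum defining $\beta$ is attained where $g_\alpha=r$. So $\beta$ is smooth, and at that point

$$\beta_r=-\alpha,\qquad \kappa=g_{\alpha\alpha},\qquad \beta_s=g_s=\tfrac12(g_{\alpha\alpha}+g_\alpha^2).$$

This gives (6). A smooth even function of $|m|$ is twice continuously differentiable in $m$. At $r=|m|>0$, its Hessian has radial eigenvalue $\beta_{rr}=-1/\kappa$ and tangential eigenvalue $\beta_r/r=-\alpha/g_\alpha$. The latter is at least $-1/\kappa$ by (8). At $m=0$ all eigenvalues equal $\beta_{rr}$. QED

**Covered points.** Let $\mathcal A_t$ be the class of positive functions $A$ on $\mathbb R^t$ whose logarithm is convex and $R$-Lipschitz. This class is closed under finite maxima. By Hölder's inequality, averaging the last variable against $\gamma_1$ maps $\mathcal A_{t+1}$ into $\mathcal A_t$.

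For $A\in\mathcal A_t$, put $\ell(a,s)=\log E\,A(a+\sqrt sZ)$. This function is continuous for $s\ge0$ and, again by Hölder's inequality, convex in $a$. For $s>0$ it is smooth, and the heat equation gives

$$\ell_s=\tfrac12\big(\Delta\ell+|\nabla\ell|^2\big). \tag{9}$$

Say that $A$ *covers* a point $m\in\mathbb R^t$ with $|m|\le R$ if

$$\ell(a,s)\ \ge\ \langle m,a\rangle+\beta(|m|,s)\qquad\text{for all }a\in\mathbb R^t,\ 0\le s\le1. \tag{10}$$

If $A$ covers $m$, so does any larger member of $\mathcal A_t$.

**Lemma 2:** *The set of points covered by $A\in\mathcal A_t$ is convex.*

*Proof.* Let $m_0\ne m_1$ be covered. Put $d=|m_1-m_0|$, $e=(m_1-m_0)/d$, and $m(x)=m_0+xe$. For $\eta>0$, define on $[0,d]\times\mathbb R^t\times[0,1]$

$$G(x,a,s)=\ell(a,s)-\langle m(x),a\rangle-\beta(|m(x)|,s)+\eta\sqrt{1+|a|^2}+(R+1)\eta s.$$

It suffices to prove $G\ge0$ and let $\eta\to0$.

Since $\beta\ge0$, (10) gives $\ell\ge\langle m_i,a\rangle$ for $i=0,1$. Hence $\ell\ge\langle m(x),a\rangle$ for all $x$, and $G\ge\eta|a|-g(0,1)$. As $G$ is lower semicontinuous, it attains its minimum. Suppose that the minimum is negative.

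We have $G>0$ when $x\in\{0,d\}$, by (10). We also have $G>0$ when $s=0$, because $\beta(\cdot,0)=0$. So the minimizer has $0<x<d$ and $s>0$. There $m=m(x)$ satisfies $|m|<R$, by strict convexity of the ball, and Lemma 1(ii) applies. Write $\kappa=\kappa(|m|,s)$.

The condition $\nabla_aG=0$ gives $|\nabla\ell-m|\le\eta$, so

$$|\nabla\ell|^2\ge|m|^2-2R\eta. \tag{11}$$

The second derivative of $h\mapsto G(x+\kappa h,\,a+he,\,s)$ at $h=0$ is nonnegative. Its four nonzero terms are, in order, $\partial_e^2\ell$, then $-2\kappa$, then at most $\kappa^2\cdot(1/\kappa)$ by Lemma 1(ii), and then at most $\eta$. Thus $\partial_e^2\ell\ge\kappa-\eta$. Since $\ell$ is convex in $a$,

$$\Delta\ell\ge\kappa-\eta. \tag{12}$$

Combining (6), (9), (11), and (12),

$$G_s\ \ge\ \tfrac12\big(\kappa-\eta+|m|^2-2R\eta\big)-\tfrac12\big(\kappa+|m|^2\big)+(R+1)\eta=\eta/2>0.$$

Decreasing $s$ slightly would therefore decrease $G$, a contradiction. QED

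**Finite trees.** Let $J$ be a finite set, with vectors $\mu^j\in\mathbb R^T$ for $j\in J$. Let $\mathcal F_1,\dots,\mathcal F_T$ be partitions of $J$, each refining the one before. A *shift* is a family of vectors $y^j\in\mathbb R^T$ such that, for each $t$, the number $y^j_t$ is constant on every block of $\mathcal F_t$.

The function $\max_j|\mu^j-y^j|^2$ is convex and coercive on the finite-dimensional space of shifts. Let $y$ minimize it, call the minimum $R^2$, and call $R$ the *radius* of the family. Put $v^j=\mu^j-y^j$.

At the minimizer, zero lies in the convex hull of the gradients of the terms that attain the maximum. So there are weights $\lambda_j\ge0$ summing to one, with $|v^j|=R$ whenever $\lambda_j>0$, such that

$$\sum_{j\in C}\lambda_jv^j_t=0\qquad\text{for every }t\text{ and every }C\in\mathcal F_t. \tag{13}$$

**Lemma 3:** *Suppose that $M^j\ge N(\mu^j,I)$ are measures on $\mathbb R^T$ of total mass at most $V$. Suppose also that, for every $t$, the members of each block of $\mathcal F_t$ have the same marginal on the first $t$ coordinates. Then the radius satisfies $2\Phi(R)\le V$.*

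*Proof.* Since $V\ge1$, we may assume $R>0$. Translate each $M^j$ by $-y^j$, so that $M^j\ge N(v^j,I)$. Members of a block of $\mathcal F_t$ share $y_1^j,\dots,y_t^j$, so they still have a common marginal. Discard the indices with $\lambda_j=0$.

For $C\in\mathcal F_t$, let $M_C$ be the common marginal on $\mathbb R^t$. Let $m_C$ be the $\lambda$-weighted average over $C$ of $(v^j_1,\dots,v^j_t)$. By (13), the last coordinate of $m_C$ is zero. I construct, by backward induction on $t$, functions $A_C\in\mathcal A_t$ such that

$$A_C\text{ covers }m_C\qquad\text{and}\qquad M_C\ge e^{-R^2/2}A_C\,\gamma_t. \tag{14}$$

Here $A_C\gamma_t$ is the measure with density $A_C$ relative to $\gamma_t$. Note that a measure dominating each of finitely many such measures also dominates the one whose density is their maximum.

For $t=T$, let $A_C(x)=\max_{j\in C}e^{\langle v^j,x\rangle}$. The density of $N(v^j,I)$ relative to $\gamma_T$ is $e^{\langle v^j,x\rangle-R^2/2}$, which gives the second part of (14). The function $e^{\langle v^j,x\rangle}$ has $\ell=\langle v^j,a\rangle+R^2s/2$, so it covers $v^j$ by Lemma 1(i). Thus $A_C$ covers every $v^j$ with $j\in C$. By Lemma 2 it covers their average $m_C$.

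For $t<T$, consider the blocks $D\in\mathcal F_{t+1}$ contained in $C$. With $Z'$ an independent standard normal number, define

$$\bar A_D(x)=E\,A_D(x,Z'),\qquad A_C=\max_D\bar A_D.$$

Taking marginals in (14) for each $D$, and then the maximum, gives the second part of (14) for $C$.

Write $m_D=(m'_D,0)$. The function $A_D$ is convex, and $Z'$ is distributed as $\sqrt sZ'$ plus independent centered noise. Jensen's inequality therefore gives, for $0\le s\le1$,

$$E\,\bar A_D(a+\sqrt sZ)\ \ge\ E\,A_D(a+\sqrt sZ,\sqrt sZ')\ \ge\ \exp\big[\langle m'_D,a\rangle+\beta(|m'_D|,s)\big].$$

The last step is (10) for $A_D$ at the point $(a,0)$. So $A_C$ covers every $m_D'$. Since $m_C$ is a convex combination of these points, Lemma 2 completes the induction.

For $C\in\mathcal F_1$ we have $m_C=0$. Apply (10) with $a=0$ and $s=1$. By (14) and Lemma 1(i),

$$V\ \ge\ e^{-R^2/2}\,E\,A_C(Z)\ \ge\ e^{-R^2/2+\beta(0,1)}=2\Phi(R).\qquad\text{QED}$$

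**Part (a).** First take finitely many scenarios $(P^j,\mu^j)$. Bring them to a common horizon by appending independent $N(0,1)$ coordinates with quality zero. Let $\mathcal F_t$ group together those with the same $P^j_t$. A shift is then exactly a choice of scores by an online rule. Lemma 3, with $M^j=P^j/(1-\delta)$, gives $2\Phi(R)\le1/(1-\delta)$, that is, $R\le B$. So some rule satisfies (3) on these scenarios.

To pass to all scenarios, consider every distribution $Q$ that occurs as $P_t$, for some $t$, in some scenario. Fix one such *reference scenario* for $Q$, and let $I_Q$ be the closed interval of radius $B$ around its period-$t$ quality. The product $\prod_QI_Q$ is compact by Tychonoff's theorem, and each of its points is a rule.

Each scenario imposes, through (3), a closed constraint on finitely many coordinates of this product. Given finitely many constraints, add the reference scenarios of the coordinates involved and apply the preceding finite case. The resulting values on those coordinates satisfy the constraints and lie in their intervals. The other coordinates may be chosen freely. The constraints thus have the finite intersection property, and a single rule satisfies them all. On distributions that occur in no scenario, let it publish zero.

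**Safe-interval filtering.** For a fixed horizon, the safe lists at time $T$ form an intersection of closed balls. At earlier times they form an intersection of projections of the next period's safe sets. So every safe set is compact and convex.

By backward induction, the lists published by the rule just constructed are safe. In particular, the first interval is nonempty. Each later interval is nonempty by the definition of safety, whichever safe scores were chosen earlier. The final list is safe, which is (3).

**Part (b).** The function $\max\{\varphi_1(x-v),\varphi_1(x+v)\}$ has integral $2\Phi(|v|)=1/(1-\delta)$. Multiplying it by $1-\delta$ gives a probability density that satisfies (2) for both $v$ and $-v$. Any estimate is at distance at least $B$ from one of them. QED

### Proof of Proposition 2

Put $\delta_h=1-(1-h)^2(1-\delta)$. Choose $0<h<1$ so small that $\delta_h<1/2$ and

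$$\sqrt{1+h}\;\Phi^{-1}\left[\frac1{2(1-\delta_h)}\right]\le B+\varepsilon.$$

Let $\hat P$ be the empirical distribution of the $n$ records, and let $c_t$ be the median of the period-$t$ ratings. Define

$$\tilde P=(1-h)\,\hat P*N(0,hI)+h\,N(c,2I),$$

where $*$ denotes convolution. The marginal $\tilde P_t$ depends only on the first $t$ periods. Apply to it the rule of Proposition 1 with parameters $\delta_h$ and $\sqrt{1+h}$. It suffices to show that, on a suitable event,

$$\tilde P\ge(1-\delta_h)\,N(\mu,(1+h)I). \tag{15}$$

We have $(1-\delta)\Phi(B+1)>1/2$. By the law of large numbers, the following holds in all $T$ periods with probability tending to one. More than $n/2$ fair ratings lie below $\mu_t+B+1$, and more than $n/2$ lie above $\mu_t-B-1$. On this event $|c_t-\mu_t|\le B+1$, whatever the unfair ratings are.

Because $2>1+h$, there is then a radius $r_0$, depending only on $T$, $B$, and $h$, such that

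$$h\,\varphi_2(x-c)\ge\varphi_{1+h}(x-\mu)\qquad\text{whenever }|x-\mu|>r_0.$$

This gives (15) outside the ball of radius $r_0$ around $\mu$.

Inside that ball, write $x=\mu+z$. The average of $\varphi_h(z-Z_i)$ over fair buyers converges in probability to $\varphi_{1+h}(z)$ for each $z$. These averages have a common Lipschitz constant, so the convergence is uniform on $|z|\le r_0$. The limit is bounded away from zero there. With probability tending to one, the average is therefore at least $(1-h)\varphi_{1+h}(z)$ throughout the ball.

Fair buyers carry weight at least $1-\delta$ in $\hat P$, so (15) holds inside the ball as well. Both events used depend only on the $Z_i$. QED

### Proof of Proposition 3

As $B_K$ runs over $[0,\infty)$, the left side of (5) increases continuously and strictly from $1/2$ toward $(1+\Pr[K>0])/2$. The hypothesis on $\delta$ therefore gives a unique solution.

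**Lower bound.** Take the two paths $\pm(B_K,0,\dots,0)$. For each schedule $k$, the maximum of the two fair densities of the individual ratings has integral $2\Phi(B_K\sqrt{k_1})$. Give this maximum the weight $(1-\delta)\pi(k)$. By (5), the result is a probability distribution, and it is consistent with both paths. No estimate is closer than $B_K$ to both.

**Upper bound.** Ignore schedules outside the support of $\pi$. For a buyer with schedule $k$, let $x_t$ be the sum of her period-$t$ ratings divided by $\sqrt{k_t}$. If $k_t=0$, let $x_t$ be an independent standard normal number. If she departs from her schedule, set $x_t=0$.

Put $D_k=\operatorname{diag}(\sqrt{k_1},\dots,\sqrt{k_T})$. The records of buyers with schedule $k$ form a measure $P^k$, and

$$P^k\ge(1-\delta)\,\pi(k)\,N(D_k\mu,I),\qquad \sum_kP^k(\mathbb R^T)\le1.$$

At time $t$ the rule sees the collection of marginals $(P^k_t)_k$.

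By the compactness argument of Proposition 1, with intervals of radius $B_K$, it suffices to treat finitely many scenarios, indexed by $j$. Let $\mathcal F_t$ group those that show the same collection at time $t$. Take the optimal shift $y$, the radius $R$, the vectors $v^j$, and the weights $\lambda_j$ satisfying (13). We must show that $R\le B_K$, and may assume $R>0$.

Restrict to the indices of positive weight in one block of $\mathcal F_1$, and renormalize the weights. Equation (13) still holds. For each $k$, the measures $P^{j,k}/((1-\delta)\pi(k))$ now have a total mass $V_k$ that does not depend on $j$. Also,

$$\sum_k\pi(k)V_k\le\frac1{1-\delta}.$$

Lemma 3, applied to these measures and the vectors $D_k\mu^j$, gives a shift $z$ with

$$2\Phi\big(\max_j|D_k\mu^j-z^j|\big)\le V_k.$$

Write $D_k\mu^j-z^j=D_kv^j+(D_ky^j-z^j)$. The second term is itself a shift. By (13), the cross term vanishes when the squared lengths are averaged with weights $\lambda_j$. Hence

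$$\max_j|D_k\mu^j-z^j|^2\ \ge\ \sum_j\lambda_j|D_kv^j|^2=R^2\sum_t\omega_tk_t,\qquad \omega_t=\frac1{R^2}\sum_j\lambda_j(v^j_t)^2.$$

The numbers $\omega_t$ are nonnegative, sum to one, and do not depend on $k$. Since $u\mapsto\Phi(\sqrt u)$ is increasing and concave,

$$V_k\ge2\sum_t\omega_t\,\Phi\big(R\sqrt{k_t}\big).$$

Average over $\pi$ and use the fact that each $k_t$ is distributed as $K$. This gives $2E\,\Phi(R\sqrt K)\le1/(1-\delta)$, and so $R\le B_K$. QED
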